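\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\bf Counting and Connecting the Fair and Optimal Outcomes\\ of Healthcare Rationing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A reserve system divides scarce medical units among categories, each with its own priority ranking. The four standard axioms (eligibility compliance, respect for priorities, non-wastefulness, and maximum cardinality) do not determine who is served. In this paper, we study how much discretion they leave when priorities are strict.
We first prove that, with capacities $q_1\ge\dots\ge q_k$ and any number of agents, at most $(q_2+1)\cdots(q_k+1)$ different sets of agents can be served. This bound is attained when one category holds at least half of the units, and it is always within a factor $\sqrt{k}$ of the worst case. In particular, the Pareto optimal matchings of a house allocation problem with $k$ applicants and strict preferences occupy at most $2^{k-1}$ different sets of houses. This improves the previous bound of $4^{k-o(k)}$ and determines the exponential growth rate in a problem of Henze, Jaume and Keszegh.
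We then show that the sets that can be served are the bases of a greedoid. It follows that they can be listed with polynomial delay, and that any one of them can be turned into any other by replacing one agent at a time. We determine the worst-case number of replacements for every capacity vector.
\end{abstract}

\section{Introduction}
When vaccines or ventilators are scarce, a health authority is expected to announce its principles before it selects patients. If many different lists of patients comply with these principles, then the final decision rests on details of implementation. Policy makers and auditors therefore need to know how many such lists there are and how they are related.

\citet{PSUY24} model rationing as a \emph{reserve system}, in which identical units are split among categories with their own eligibility criteria and priorities. They require eligibility compliance, respect for priorities, and non-wastefulness. \citet{AB21} show that maximum cardinality can be achieved along with these three axioms.

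\citet{Sun25} gives a particularly simple way to meet all four. The Maximum Matching Adjustment (MMA) rule starts from an arbitrary maximum matching and lets unmatched agents displace agents of lower priority. Its possible outputs are exactly the matchings that satisfy the four axioms, and two runs on the same instance may serve different agents. Sun removes this inconsistency through a second rule, Sequential Category Updating (SCU), which follows a precedence order over the categories. That order, however, must itself be chosen by someone.

We call a set of agents \emph{valid} if it is the set served by some matching that satisfies the four axioms. Our first question is: \emph{How many different sets of agents can the MMA rule serve in one reserve system?}

A special case has a history in combinatorics. With $k$ categories of capacity one and complete eligibility, the valid sets are the sets of houses occupied by Pareto optimal matchings of $k$ applicants. \citet{HJK13} asked how many of these there can be and constructed an instance with $\binom{k}{\lfloor k/2\rfloor}$. The best upper bound that we know of has the form $4^{k-o(k)}$ \citep{GKM+20}, which leaves an exponential gap.

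The number of valid sets does not tell an authority how to find them or how to revise a tentative decision. This leads to our second question: \emph{Can one pass between any two valid sets by replacing one agent at a time, and can all of them be listed efficiently?}

\begin{table}[tb]
\centering
\small
\begin{tabular}{llccl}
\toprule
\textbf{worst-case number of} & \textbf{capacities} & \textbf{at least} & \textbf{at most} & \textbf{source}\\
\midrule
valid sets & all equal to one & $\binom{k}{\lfloor k/2\rfloor}$ & $4^{k-o(k)}$ & earlier work\\
\midrule
valid sets & all equal to one & $\binom{k}{\lfloor k/2\rfloor}$ & $2^{k-1}$ & Theorems~\ref{thm:valid}, \ref{thm:lower}\\
valid sets & arbitrary & $U(q)/\sqrt{k}$ & $U(q)$ & Theorems~\ref{thm:valid}, \ref{thm:lower}\\
valid sets & $\max_c q_c\ge Q/2$ & $U(q)$ & $U(q)$ & Theorems~\ref{thm:valid}, \ref{thm:lower}\\
fair sets & arbitrary & $\prod_c(q_c+1)$ & $\prod_c(q_c+1)$ & Theorem~\ref{thm:fair}\\
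replacements needed & arbitrary & $D(q)$ & $D(q)$ & Theorem~\ref{thm:distance}\\
\bottomrule
\end{tabular}
\caption{Bounds for $k$ categories with strict priorities and $Q$ units in total. Here $U(q)$ is the product of $q_c+1$ over all categories except one largest category, and $D(q)$ is the largest total capacity, not exceeding $Q/2$, of a set of categories. Fair sets are only required to meet eligibility compliance and respect for priorities. The first row is due to \citet{HJK13} and \citet{GKM+20}.}
\label{tab:bounds}
\end{table}

Our answers, which assume strict priorities throughout, are listed below. Table~\ref{tab:bounds} collects the bounds.

\begin{itemize}
\item \textbf{First,} we show that there are at most $U(q)$ valid sets (Theorem~\ref{thm:valid}). The bound depends neither on the number of agents nor on the capacity of the largest category. For house allocation it gives $2^{k-1}$, so the base of the exponential in the problem of \citet{HJK13} is exactly $2$ (Corollary~\ref{cor:house}). If only eligibility compliance and respect for priorities are imposed, we find the exact maximum for every capacity vector (Theorem~\ref{thm:fair}).

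\item \textbf{Second,} we show that $U(q)$ is attained when some category, such as an open category, holds at least half of the units. For all other capacities it is tight up to a factor $\sqrt{k}$ (Theorem~\ref{thm:lower}). Both statements remain true if we also impose two of the sequential axioms of \citet{Sun25}, maximum beneficiary assignment and order preservation by swapping.

\item \textbf{Third,} we prove that the valid sets are the bases of a greedoid (Theorem~\ref{thm:greedoid}). We deduce that any two of them are joined by at most $D(q)$ single replacements, which is best possible for every $q$ (Theorem~\ref{thm:distance}), and that they can be listed with polynomial delay (Theorem~\ref{thm:list}).
\end{itemize}

\section{Related Work}

Three characterizations of the outcomes allowed by the four axioms are closely related to our work. \citet{AB21} obtain them by varying the baseline order in their Reverse Rejecting rule, \citet{BEK23} by varying the weights in a matching problem, and \citet{Sun25} by varying the initial matching in MMA. \citet{BEK23} also prove that it is NP-hard to decide whether a given agent belongs to some valid set; see also \citet{SS15}. Other papers examine particular sources of discretion, above all the precedence order \citep{DKPS18,Del21,NY26,DIY26}. We study the whole family of valid sets.

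For house allocation, let $f(k)$ be the largest possible number of sets of houses occupied by Pareto optimal matchings of $k$ applicants with strict preferences. \citet{HJK13} proved $f(k)\ge\binom{k}{\lfloor k/2\rfloor}$, and our lower bounds use their construction with capacities added. \citet{AKM16} proved $f(k)\le\binom{k(\ln k+1)}{k}$ and also considered applicants who receive several houses. \citet{GKM+20} proved $f(k)\le\binom{2k-1}{k}$, and gained any further constant factor for sufficiently large $k$.

We count by attaching linearly independent polynomials to the valid sets. This is a standard method, used in a similar form by \citet{Blo93}. Given our Lemma~\ref{lem:hit}, the product bounds can also be deduced from the set-pair inequality of \citet{Alo85}. The new step is to compare the positions assigned in one outcome with the cutoffs of another, one category at a time. Greedoids are due to Korte and Lov\'asz; see \citet{KLS91}. Our listing algorithm is the deletion and contraction recursion for greedoids \citep{BKL85}, combined with a matching test.

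\section{Preliminaries}

We use the model and terminology of \citet{Sun25}. A reserve system $R=(I,C,q,\succ)$ has a finite set $I$ of agents and a set $C$ of $k\ge1$ categories. Category $c$ has an integer capacity $q_c\ge1$ and a strict ranking $\succ_c$ of $I\cup\{\emptyset\}$. The agents ranked above $\emptyset$ are \emph{eligible} for $c$. We write $n_c$ for their number and $r_c(i)\in\{1,\dots,n_c\}$ for the position of an eligible agent $i$, with position $1$ being the highest. Let $q(B)=\sum_{c\in B}q_c$ for $B\subseteq C$, and let $Q=q(C)$.

A matching $\mu$ gives each agent $i$ a value $\mu(i)\in C\cup\{\emptyset\}$, so that the set $\mu(c)$ of agents assigned to $c$ has at most $q_c$ members. We say that $\mu$ \emph{serves} the set $\{i:\mu(i)\ne\emptyset\}$.

\subsection{Fundamental Axioms}

\begin{definition}[Fundamental Axioms]
A matching $\mu$ satisfies
\begin{itemize}
\item \emph{eligibility compliance} if every agent in $\mu(c)$ is eligible for $c$, for all $c\in C$;
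\item \emph{respect for priorities} if $\mu(i)=c$ and $\mu(j)=\emptyset$ imply $i\succ_c j$;
\item \emph{non-wastefulness} if every category with an unmatched eligible agent is full;
\item \emph{maximum cardinality} if no matching that complies with eligibility serves more agents.
\end{itemize}
\end{definition}

From now on, all matchings comply with eligibility, and $m$ denotes the largest number of agents that a matching can serve.

\begin{definition}[Fair and Valid Sets]
A matching is \emph{fair} if it respects priorities. A set $F\subseteq I$ is \emph{fair} if it is the set served by some fair matching. It is \emph{valid} if it is fair and $|F|=m$.
\end{definition}

Since maximum cardinality implies non-wastefulness, this agrees with the meaning of ``valid'' in the Introduction.

\begin{example}
\label{ex:main}
Let $q_{c_1}=q_{c_2}=3$, and let the eligible agents be ranked as follows:
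\[
c_1:\ a_1\succ a_2\succ a_3\succ i_1\succ i_2\succ i_3,
\qquad
c_2:\ a_1\succ a_2\succ a_3\succ i_4\succ i_5\succ i_3.
\]
Here $m=6$, and a fair set must be a union of initial segments of the two lists. There are four valid sets. Each consists of $a_1,a_2,a_3$ and one of
\[
\{i_1,i_2,i_3\},\qquad \{i_1,i_2,i_4\},\qquad \{i_1,i_4,i_5\},\qquad \{i_3,i_4,i_5\}.
\]
\end{example}

\subsection{Sequential Axioms}

A sequential reserve system also specifies a set $C^*\subseteq C$ of preferential treatment categories and a weak precedence order $\unrhd$ on $C$, with strict part $\rhd$. The next two axioms appear only in Theorem~\ref{thm:lower}.

\begin{definition}[Sequential Axioms \citep{PSUY24,Sun25}]
A matching $\mu$ is a \emph{maximum beneficiary assignment} if it maximizes $\sum_{c\in C^*}|\mu(c)|$. A fair matching $\mu$ satisfies \emph{order preservation by swapping} if there are no matched agents $i,j$ such that $\mu(j)\rhd\mu(i)$, $i\succ_{\mu(j)}j$, and $j$ is eligible for $\mu(i)$.
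\end{definition}

\subsection{Cutoffs}

Cutoffs are a familiar way to describe the outcome of a reserve system \citep{PSUY24}. We need them for arbitrary sets of agents.

\begin{definition}[Cutoffs]
For $X\subseteq I$, the \emph{cutoff} $t_c(X)$ is the smallest position in $c$ of an eligible agent outside $X$, or $n_c+1$ if there is no such agent. Let $t(X)=(t_c(X))_{c\in C}$. A matching $\mu$ is \emph{$X$-bounded} if $r_c(i)<t_c(X)$ whenever $\mu(i)=c$.
\end{definition}

Three facts are immediate. We have $t_c(X\cap Y)=\min\{t_c(X),t_c(Y)\}$, so cutoffs are nondecreasing in $X$. An $X$-bounded matching serves a subset of $X$. A matching that serves $F$ is fair if and only if it is $F$-bounded.

Let $m(X)$ be the largest size of an $X$-bounded matching, so that $m(I)=m$. It is found by one maximum matching computation, after each list has been truncated at its cutoff. The \emph{weight} of a matching $\mu$ is $\sum_{c}\sum_{i\in\mu(c)}r_c(i)$. Our first lemma is the displacement argument behind MMA, applied to the truncated lists.

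\begin{lemma}
\label{lem:rank}
The largest size of a fair subset of $X$ is $m(X)$. In particular, $X$ is fair if and only if $m(X)=|X|$, and $X$ contains a valid set if and only if $m(X)=m$.
\end{lemma}

\begin{proof}
A fair matching that serves $F\subseteq X$ is $F$-bounded and hence $X$-bounded. Thus $|F|\le m(X)$.

Conversely, take an $X$-bounded matching $\mu$ of size $m(X)$ and, subject to that, of minimum weight. Suppose that an unmatched agent $j$ outranks some $i\in\mu(c)$ at $c$. Replacing $i$ by $j$ gives an $X$-bounded matching of the same size and smaller weight, a contradiction. So $\mu$ is fair, and it serves $m(X)$ agents of $X$.
\end{proof}

\section{The Number of Valid Sets}

In this section, we answer the first question. We begin with a lemma that relates two different outcomes, derive the upper bounds from it, and then give the lower bounds.

\subsection{A Lemma on Cutoffs}

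For each fair set $F$, fix a matching $\mu_F$ of minimum weight among the fair matchings that serve $F$. If $F\not\subseteq X$, then $\mu_F$ clearly uses some position at or beyond a cutoff of $X$. The next lemma says that it uses a position \emph{exactly} at a cutoff. The proof is the usual trading cycle argument, as in \citet[Lemma~7]{AKM16}.

\begin{lemma}
\label{lem:hit}
Let $F$ be fair, and let $X\subseteq I$ with $F\not\subseteq X$. Then there are a category $c$ and an agent $i\in\mu_F(c)$ such that $r_c(i)=t_c(X)$.
\end{lemma}

\begin{proof}
Suppose not. Consider any $i\in F\setminus X$, and let $c=\mu_F(i)$. Since $i\notin X$, we have $t_c(X)\le r_c(i)$, and by assumption the inequality is strict. Let $\varphi(i)$ be the agent at position $t_c(X)$ in $c$. This agent is outside $X$ by the definition of the cutoff. She is in $F$, because she outranks $i$ at $c$ and $\mu_F$ is fair.

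Hence $\varphi$ maps the nonempty finite set $F\setminus X$ to itself, and so it has a cycle. Simultaneously for all agents $i$ on this cycle, give the unit held by $i$ to $\varphi(i)$. The result is a matching that serves $F$ and assigns the same number of agents to each category as before. Every unit that changes hands goes to an agent of strictly smaller position in its category. The new matching is therefore $F$-bounded and has smaller weight, contrary to the choice of $\mu_F$.
\end{proof}

\subsection{Upper Bounds}

Let $N_s(q)$ be the number of integer vectors $x=(x_c)_{c\in C}$ with $0\le x_c\le q_c$ for all $c$ and $\sum_c x_c=s$. If no agent is eligible for two categories, a fair set is determined by the number of units that each category hands out. This fails when categories overlap. Nevertheless, overlap never increases the worst-case number of fair sets.

\begin{theorem}
\label{thm:fair}
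For every integer $s\ge0$, a reserve system with strict priorities and capacities $q$ has at most $N_0(q)+\dots+N_s(q)$ fair sets of size at most $s$. In particular, it has at most $\prod_{c\in C}(q_c+1)$ fair sets. For every $q$, some reserve system attains all of these bounds.
\end{theorem}

\begin{proof}
Introduce one real variable $z_c$ for each category. For a fair set $F$, define
\[
g_F(z)=\prod_{c\in C}\ \prod_{i\in\mu_F(c)}\bigl(z_c-r_c(i)\bigr).
\]
Since $\mu_F$ is $F$-bounded, $g_F(t(F))>0$. By Lemma~\ref{lem:hit}, $g_F(t(X))=0$ whenever $F\not\subseteq X$.

We claim that these polynomials are linearly independent. Suppose that $\sum_F\alpha_Fg_F=0$ with some coefficient nonzero. Choose $G$ minimal under inclusion among the fair sets with nonzero coefficient. No other such set is contained in $G$, so evaluation at $t(G)$ gives $\alpha_Gg_G(t(G))=0$, a contradiction.

The polynomial $g_F$ has degree at most $q_c$ in $z_c$ and total degree $|F|$. If $|F|\le s$, it therefore lies in the span of the monomials $\prod_c z_c^{x_c}$ with $0\le x_c\le q_c$ and $\sum_c x_c\le s$. There are $N_0(q)+\dots+N_s(q)$ such monomials, which proves the first bound. Taking $s=Q$ gives the second.

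For equality, let each category $c$ have $q_c$ eligible agents, none of whom is eligible elsewhere. The fair sets are then obtained by taking the first $x_c$ agents of each category $c$, for any $0\le x_c\le q_c$.
\end{proof}

For sets of equal size, one variable can be dropped. Fix a category $d$ of largest capacity, and let
\[
U(q)=\prod_{c\in C\setminus\{d\}}(q_c+1).
\]

\begin{theorem}
\label{thm:valid}
A reserve system with strict priorities and capacities $q$ has at most $U(q)$ fair sets of any one size. In particular, it has at most $U(q)$ valid sets.
\end{theorem}

\begin{proof}
For each fair set $F$ of the given size, define
\[
h_F(z)=\prod_{c\in C\setminus\{d\}}\ \prod_{i\in\mu_F(c)}\bigl(z_c-r_c(i)\bigr).
\]
This polynomial does not involve $z_d$ and has degree at most $q_c$ in every other variable $z_c$. Such polynomials form a space of dimension $U(q)$, so it suffices to prove linear independence. As before, $h_F(t(F))>0$.

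Suppose that $\sum_F\alpha_Fh_F=0$ with some coefficient nonzero. Among the sets with nonzero coefficient, choose $G$ with the largest cutoff $t_d(G)$. Let $F\ne G$ be any other set with $\alpha_F\ne0$. Since $|F|=|G|$, we have $F\not\subseteq G$. Lemma~\ref{lem:hit} gives a category $c$ and an agent $i\in\mu_F(c)$ with $r_c(i)=t_c(G)$. This category is not $d$, because every $j\in\mu_F(d)$ satisfies
\[
r_d(j)<t_d(F)\le t_d(G).
\]
Hence $h_F(t(G))=0$. Evaluation of the sum at $t(G)$ now gives $\alpha_Gh_G(t(G))=0$, a contradiction.
\end{proof}

Theorem~\ref{thm:valid} covers every rule that satisfies the four axioms. For instance, with $k$ categories of capacity one, the $k!$ strict precedence orders lead the SCU rule to at most $2^{k-1}$ different sets of agents. It also gives the announced bound for house allocation.

\begin{corollary}
\label{cor:house}
In a house allocation problem with $k$ applicants and strict preferences, the Pareto optimal matchings occupy at most $2^{k-1}$ different sets of houses. Consequently, $\lim_{k\to\infty}f(k)^{1/k}=2$.
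\end{corollary}

\begin{proof}
Regard applicants as categories of capacity one and houses as agents. In a Pareto optimal matching, no applicant prefers an unoccupied house to her own, so the occupied set is fair. In the standard model every applicant ranks all houses, so all Pareto optimal matchings have the same size, and Theorem~\ref{thm:valid} applies.

If the preference lists are incomplete, append the same $k$ new houses, in the same order, to the end of every list. Extend each Pareto optimal matching by giving its $u$ unmatched applicants the first $u$ new houses. All original houses on the lists of these applicants are occupied, so the extension is fair and has size $k$. Distinct occupied sets remain distinct, and Theorem~\ref{thm:valid} applies again.

The limit follows from the bound $f(k)\ge\binom{k}{\lfloor k/2\rfloor}$ of \citet{HJK13}.
\end{proof}

The function $f$ was introduced to study least-squares matching of a $k$-point pattern into an $n$-point planar set under translation. The proof of Theorem~2 of \citet{BHJ+14} bounds the complexity of the resulting subdivision of the plane by $O(n^2k^4f(k))$. By Corollary~\ref{cor:house}, this is $O(n^2k^42^k)$.

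\subsection{Lower Bounds}

For $0\le s\le Q$, let $R(q,s)$ be the following reserve system with capacities $q$. There are $Q-s$ \emph{common} agents $a_1,\dots,a_{Q-s}$, whom every category ranks at the top, in this order. Below them, category $c$ ranks $q_c$ \emph{private} agents, who are eligible for $c$ alone. Let $W(q)=\max_sN_s(q)$.

\begin{theorem}
\label{thm:lower}
For every capacity vector $q$, some reserve system with strict priorities has at least $W(q)$ valid sets. For any $C^*$ and $\unrhd$, each of these sets is served by a matching that satisfies the four fundamental axioms, maximum beneficiary assignment, and order preservation by swapping. Moreover:
\begin{description}
\item[(i)] if $q_d\ge Q/2$, then $W(q)=U(q)$;
\item[(ii)] for every $q$, we have $W(q)\ge U(q)/\sqrt{k}$.
\end{description}
\end{theorem}

\begin{proof}
\textbf{Construction:} Consider $R(q,s)$ and a vector $x$ counted by $N_s(q)$. Let $F_x$ consist of all common agents and the first $x_c$ private agents of each category $c$. Assign these private agents to their own categories. Next, go through the categories in a strict order that refines $\unrhd$, and give category $c$ the first $q_c-x_c$ common agents who are still unassigned. This assigns all common agents, since $\sum_c(q_c-x_c)=Q-s$.

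The resulting matching $\mu$ serves $F_x$ and is $F_x$-bounded, so it is fair. It fills every category, so it is non-wasteful, has maximum cardinality, and is a maximum beneficiary assignment. Suppose that agents $i,j$ violate order preservation by swapping. Then $j$ is eligible for two categories and hence is common. Since $i\succ_{\mu(j)}j$, agent $i$ is a common agent of smaller index. By construction $\mu(i)\unrhd\mu(j)$, which contradicts $\mu(j)\rhd\mu(i)$.

The sets $F_x$ are distinct, and a suitable choice of $s$ yields $W(q)$ of them.

\medskip\noindent
\textbf{Part (i):} Take $s=Q-q_d$, so that $s\le q_d$. For any choice of $x_c\in\{0,\dots,q_c\}$ for all $c\ne d$, the value $x_d=s-\sum_{c\ne d}x_c$ lies between $0$ and $q_d$. Hence $N_s(q)=U(q)$. No other value of $s$ gives more, since $x_d$ is determined by $s$ and the other coordinates.

\medskip\noindent
\textbf{Part (ii):} We use a standard variance estimate. Choose the $x_c\in\{0,\dots,q_c\}$ uniformly and independently, and let $Z$ be their sum plus an independent uniform variable on $(-\frac12,\frac12)$. The density of $Z$ is at most $p=W(q)/\prod_c(q_c+1)$. Therefore $\Pr(|Z-\mathbb{E}Z|>u)\ge1-2pu$ for $u\ge0$, and
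\[
\operatorname{Var}Z\ \ge\ \int_0^{1/(2p)}2u\,(1-2pu)\,du\ =\ \frac{1}{12p^2}.
\]
On the other hand,
\[
12\operatorname{Var}Z=1+\sum_{c\in C}\bigl((q_c+1)^2-1\bigr)\le k\,(q_d+1)^2.
\]
Thus $p\ge1/(\sqrt{k}\,(q_d+1))$, which is the claim.
\end{proof}

Under a strict precedence order, the stronger axiom of respect for precedence singles out the SCU matching \citep{Sun25}. Theorem~\ref{thm:lower} shows how much is lost when that axiom is weakened to order preservation by swapping. If one category holds at least half of the units, the worst-case number of outcomes is the same as with no precedence order at all.

\section{Moving Between Valid Sets}

In this section, we turn to the second question. Without priorities, the sets served by maximum matchings are the bases of a matroid. With priorities they need not be: in Example~\ref{ex:main}, no valid set arises from the first one by replacing $i_1$ with $i_4$ or $i_5$, so basis exchange fails between the first and the last set. We show that the augmentation property of matroids survives.

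\subsection{An Augmentation Property}

\begin{definition}[Greedoid]
A family of subsets of $I$ is a \emph{greedoid} if it contains $\emptyset$ and, for any members $F,G$ with $|F|>|G|$, there is $j\in F\setminus G$ such that $G\cup\{j\}$ is a member. Its inclusion-maximal members are its \emph{bases}.
\end{definition}

\begin{theorem}
\label{thm:greedoid}
In a reserve system with strict priorities, the fair sets form a greedoid whose bases are the valid sets. The agent $j$ added to $G$ can be chosen so that $r_c(j)=t_c(G)$ for some category $c$.
\end{theorem}

\begin{proof}
The empty set is fair. Let $F,G$ be fair with $|F|>|G|$, and let $\mu$ be a fair matching that serves $F$. Among the fair matchings that serve $G$, choose $\nu$ to maximize the number of agents who have the same assignment in $\nu$ and in $\mu$. Since $|F|>|G|$, some category $c$ has $|\nu(c)|<|\mu(c)|\le q_c$. Pick $i\in\mu(c)\setminus\nu(c)$.

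Suppose that $r_c(i)<t_c(G)$. Then $i\in G$, and we may move $i$ from $\nu(i)$ to a vacant unit of $c$. The new matching serves $G$, is $G$-bounded, and agrees with $\mu$ on one more agent. This contradicts the choice of $\nu$.

Hence $t_c(G)\le r_c(i)<t_c(F)$. The agent $j$ at position $t_c(G)$ in $c$ therefore exists and belongs to $F\setminus G$. Giving $j$ a vacant unit of $c$ extends $\nu$ to a $(G\cup\{j\})$-bounded matching that serves $G\cup\{j\}$. So this set is fair.

By augmentation, every inclusion-maximal fair set has the largest possible size. That size is $m$, by Lemma~\ref{lem:rank} with $X=I$.
\end{proof}

Repeated augmentation gives the form that we use below.

\begin{corollary}
\label{cor:complete}
If $G$ is fair and $F$ is valid, then $G$ can be extended to a valid set by adding agents of $F$ one at a time, so that all intermediate sets are fair.
\end{corollary}

\subsection{The Number of Replacements}

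A \emph{replacement} turns a valid set into another valid set by removing one agent and adding one agent. The remaining agents may change categories, but they stay served. Let
\[
D(q)=\max\{q(B): B\subseteq C,\ q(B)\le Q/2\}.
\]

\begin{theorem}
\label{thm:distance}
In a reserve system with strict priorities, any valid set $F$ can be turned into any valid set $F'$ by at most $\min\{D(q),\lfloor m/2\rfloor\}$ replacements, using only agents of $F\cup F'$. For every $q$, there is a reserve system with capacities $q$ in which some pair of valid sets requires $D(q)$ replacements.
\end{theorem}

\begin{proof}
\textbf{Choice of Direction:} Let $\mu$ and $\mu'$ be fair matchings that serve $F$ and $F'$. Consider the disjoint sets of categories
\[
B=\{c:t_c(F)<t_c(F')\},\qquad B'=\{c:t_c(F')<t_c(F)\},
\]
and let $b=\sum_{c\in B}|\mu'(c)|$ and $b'=\sum_{c\in B'}|\mu(c)|$. We have $b\le q(B)$ and $b'\le q(B')$. One of $q(B)$ and $q(B')$ is at most $Q/2$, so $\min\{b,b'\}\le D(q)$.

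Every $c\in B$ has $t_c(F)\le n_c$, so it has an eligible agent outside $F$. By non-wastefulness it is full in $\mu$. Thus $b\le\sum_{c\in B}|\mu(c)|$, which gives $b+b'\le m$ and $\min\{b,b'\}\le\lfloor m/2\rfloor$. Replacements are reversible, and exchanging $F$ with $F'$ exchanges $b$ with $b'$. It therefore suffices to turn $F$ into $F'$ by at most $b$ replacements.

\medskip\noindent
\textbf{Sequence of Replacements:} For $c\notin B$, we have $t_c(F\cap F')=t_c(F')$. The restriction of $\mu'$ to the categories outside $B$ is therefore $(F\cap F')$-bounded, and it has size $m-b$. By Lemma~\ref{lem:rank}, there is a fair set $G_0\subseteq F\cap F'$ with $|G_0|\ge m-b$. Corollary~\ref{cor:complete} gives fair sets
\[
G_0\subset G_1\subset\dots\subset G_\ell=F',\qquad \ell\le b,
\]
each with one agent more than its predecessor.

Set $F_0=F$, which contains $G_0$. Given a valid set $F_h\supseteq G_h$ with $h<\ell$, apply Corollary~\ref{cor:complete} to $G_{h+1}$ and $F_h$. It yields a valid set $F_{h+1}$ with
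\[
G_{h+1}\subseteq F_{h+1}\subseteq F_h\cup G_{h+1}.
\]
Since $G_h\subseteq F_h$, at most one agent of $F_{h+1}$ is outside $F_h$. The two sets have equal size, so they coincide or differ by one replacement. By induction, all these sets lie in $F\cup F'$. Finally, $F_\ell\supseteq F'$ implies $F_\ell=F'$.

\medskip\noindent
\textbf{Tightness:} Let $s=D(q)$, and choose $A\subseteq C$ with $q(A)=s$. Since $q(C\setminus A)\ge s$, the vectors counted by $N_s(q)$ include a vector $x$ supported on $A$ and a vector $x'$ supported on $C\setminus A$. The valid sets $F_x$ and $F_{x'}$ of $R(q,s)$, constructed in the proof of Theorem~\ref{thm:lower}, satisfy $|F_x\setminus F_{x'}|=s$. At least $s$ replacements are needed between them.
\end{proof}

An agent who belongs to both sets may have to be removed along the way. In Example~\ref{ex:main}, replacements are possible only between consecutive sets in the displayed list. The first and last sets are thus $D(q)=3$ replacements apart, and $i_3$ is absent from both intermediate sets.

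\section{Listing All Valid Sets}

In this section, we show how to generate every valid set exactly once. Branching on an arbitrary agent would require us to decide whether some valid set contains her, which is NP-hard \citep{BEK23}. Algorithm~\ref{alg:list} branches only on an agent whose addition keeps the current set fair. By Corollary~\ref{cor:complete}, including such an agent never leads to a dead end.

\begin{algorithm}[tb]
\caption{$\textsc{List}(G,X)$}
\label{alg:list}
\KwIn{A fair set $G$ and a set $X$ with $G\subseteq X\subseteq I$ and $m(X)=m$}
\KwOut{All valid sets $F$ with $G\subseteq F\subseteq X$}
\eIf{$|G|=m$}{
  Output $G$\;
}{
  Among the agents $j\in X\setminus G$ with $r_c(j)=t_c(G)$ for some $c$, find one with $m(G\cup\{j\})=|G|+1$\;
  Call $\textsc{List}(G\cup\{j\},X)$\;
  \If{$m(X\setminus\{j\})=m$}{
    Call $\textsc{List}(G,X\setminus\{j\})$\;
  }
}
\end{algorithm}

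\begin{theorem}
\label{thm:list}
For a reserve system with strict priorities, $\textsc{List}(\emptyset,I)$ outputs each valid set exactly once, with polynomial delay and in polynomial space. Once $m$ is known, it computes at most $m(k+1)$ maximum matchings before the first output, between consecutive outputs, and after the last output.
\end{theorem}

\begin{proof}
\textbf{Correctness:} We use induction on $|X\setminus G|$. If $|G|=m$, then $G$ is the only valid set between $G$ and $X$. Otherwise, $X$ contains a valid set by Lemma~\ref{lem:rank}, and this set is larger than $G$. By Theorem~\ref{thm:greedoid} and Lemma~\ref{lem:rank}, the required agent $j$ exists and $G\cup\{j\}$ is fair. Thus every recursive call meets the input conditions, and it has a smaller value of $|X\setminus G|$.

The first call lists the valid sets between $G$ and $X$ that contain $j$. The second lists those that omit $j$. It is skipped only when $X\setminus\{j\}$ contains no valid set.

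\medskip\noindent
\textbf{Delay and Space:} After any call is entered, at most $m$ successive first calls lead to an output. Each is preceded by tests of at most $k$ agents. After an output, the only calls on the stack with work remaining are those still inside their first recursive call. They have distinct values of $|G|$ below $m$, so there are at most $m$ of them. Hence at most $m$ tests of the form $m(X\setminus\{j\})=m$ occur before a new call is entered or the algorithm stops. This gives at most $mk+m$ matching computations in each interval. The recursion depth is at most $|I|+1$, so the remaining work and the space are polynomial.
\end{proof}

Combining Theorems~\ref{thm:valid} and~\ref{thm:list} gives the following.

\begin{corollary}
With strict priorities, any polynomial-time computable function of the served set can be maximized subject to the four fundamental axioms in time $U(q)$ times a polynomial in the input size. Within the same time, one can count the valid sets and find all agents who belong to at least one of them.
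\end{corollary}

\section{Conclusion}

In this paper, we measured the discretion that the four fundamental axioms leave to a health authority. Under strict priorities, they allow at most $U(q)$ sets of agents. These sets are the bases of a greedoid, they can be listed with polynomial delay, and any two are at most $D(q)$ replacements apart. Strictness is essential for the count, since a single category that ties $n$ agents can serve any $q_c$ of them.

We have not determined the exact maximum number of valid sets when every category holds less than half of the units. It lies between $W(q)$ and $U(q)$, which differ by a factor of at most $\sqrt{k}$. We conjecture that $W(q)$ is the true value. For house allocation, this would mean that $f(k)=\binom{k}{\lfloor k/2\rfloor}$.

\begin{thebibliography}{99}

\bibitem[Alon(1985)]{Alo85}
N.~Alon.
An extremal problem for sets with applications to graph theory.
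\emph{Journal of Combinatorial Theory, Series A}, 40:82--89, 1985.

\bibitem[Asinowski et~al.(2016)]{AKM16}
A.~Asinowski, B.~Keszegh, and T.~Miltzow.
Counting houses of Pareto optimal matchings in the house allocation problem.
\emph{Discrete Mathematics}, 339, 2016. arXiv:1401.5354.

\bibitem[Aziz and Brandl(2021)]{AB21}
H.~Aziz and F.~Brandl.
Efficient, fair, and incentive-compatible healthcare rationing.
In \emph{ACM Conference on Economics and Computation}, 2021. arXiv:2102.04384.

\bibitem[Banerjee et~al.(2023)]{BEK23}
S.~Banerjee, M.~Eichhorn, and D.~Kempe.
Allocating with priorities and quotas: Algorithms, complexity, and dynamics.
In \emph{ACM Conference on Economics and Computation}, 2023. arXiv:2204.13019.

\bibitem[Ben-Avraham et~al.(2014)]{BHJ+14}
R.~Ben-Avraham, M.~Henze, R.~Jaume, B.~Keszegh, O.~E. Raz, M.~Sharir, and I.~Tubis.
Partial-matching and Hausdorff RMS distance under translation: Combinatorics and algorithms.
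arXiv:1411.7273, 2014.

\bibitem[Bj\"orner et~al.(1985)]{BKL85}
A.~Bj\"orner, B.~Korte, and L.~Lov\'asz.
Homotopy properties of greedoids.
\emph{Advances in Applied Mathematics}, 6:447--494, 1985.

\bibitem[Blokhuis(1993)]{Blo93}
A.~Blokhuis.
On the Sperner capacity of the cyclic triangle.
\emph{Journal of Algebraic Combinatorics}, 2:123--124, 1993.

\bibitem[Delacr\'etaz(2021)]{Del21}
D.~Delacr\'etaz.
Processing reserves simultaneously.
In \emph{ACM Conference on Economics and Computation}, 2021.

\bibitem[Do\u{g}an et~al.(2026)]{DIY26}
B.~Do\u{g}an, K.~Imamura, and M.~B. Yenmez.
Overlapping reserves without a common priority: Theory and an application to school choice in Chile.
arXiv:2610.28471, 2026.

\bibitem[Dur et~al.(2018)]{DKPS18}
U.~Dur, S.~D. Kominers, P.~A. Pathak, and T.~S\"onmez.
Reserve design: Unintended consequences and the demise of Boston's walk zones.
\emph{Journal of Political Economy}, 126(6), 2018.

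\bibitem[Gerbner et~al.(2020)]{GKM+20}
D.~Gerbner, B.~Keszegh, A.~Methuku, D.~T. Nagy, B.~Patk\'os, C.~Tompkins, and C.~Xiao.
Set systems related to a house allocation problem.
\emph{Discrete Mathematics}, 343, 2020. arXiv:1910.04666.

\bibitem[Henze et~al.(2013)]{HJK13}
M.~Henze, R.~Jaume, and B.~Keszegh.
On the complexity of the partial least-squares matching Voronoi diagram.
In \emph{European Workshop on Computational Geometry}, 2013.

\bibitem[Korte et~al.(1991)]{KLS91}
B.~Korte, L.~Lov\'asz, and R.~Schrader.
\emph{Greedoids}. Springer, 1991.

\bibitem[Noda and Yago(2026)]{NY26}
S.~Noda and A.~Yago.
The role of precedence order in matching with multi-criteria admissions.
arXiv:2607.29139, 2026.

\bibitem[Pathak et~al.(2024)]{PSUY24}
P.~A. Pathak, T.~S\"onmez, M.~U. \"Unver, and M.~B. Yenmez.
Fair allocation of vaccines, ventilators and antiviral treatments: Leaving no ethical value behind in healthcare rationing.
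\emph{Management Science}, 70(6), 2024.

\bibitem[Saban and Sethuraman(2015)]{SS15}
D.~Saban and J.~Sethuraman.
The complexity of computing the random priority allocation matrix.
\emph{Mathematics of Operations Research}, 40(4), 2015.

\bibitem[Sun(2025)]{Sun25}
Z.~Sun.
A fair and optimal approach to sequential healthcare rationing.
arXiv preprint, February 2025.

\end{thebibliography}

\end{document}
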